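# THE EXACT LIMIT OF VARIANCE ESTIMATION VIA OPTIMAL VALUES OF PENALIZED LEAST SQUARES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The natural lasso and the natural adaptive elastic-net (NAEN) estimate the error variance by the optimal value of a penalized least squares problem. We determine how accurate such a value can be when the penalty is any function, convex or not, that does not depend on the response. The errors are Gaussian with standard deviation in a known interval $[\sigma_0,\sigma_1]$. At most $s$ of the $p$ coefficients are non-zero, each of size at least $\kappa\sigma_1\sqrt{2L/n}$, where $L=\log(p/s)$. We assume that $s,L\to\infty$ and that the design has restricted isometry constant $o(1/L)$. The smallest distance from the oracle estimator that can be guaranteed with probability tending to one is asymptotic to $\min\{1,(2-\kappa)^2\}\sigma_1^2sL/n$ for $\kappa<2$, and to $(\sigma_1^2-\sigma_0^2)s/(2n)$ for $\kappa>2$. The transition thus occurs at twice the threshold for almost full support recovery. For every $\kappa>1$, we also construct a NAEN with data-driven weights, tuned using $s$, $\sigma_1$ and $\kappa$, whose error is $O(s/n)$. For $1<\kappa<2$, it beats every fixed penalty by a factor of order $L$.

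2020 *Mathematics Subject Classification.* Primary: 62J05, 62C20; Secondary: 60G15.

*Key words and phrases.* Variance estimation, natural adaptive elastic-net, non-convex penalty, lower bound, phase transition.

## 1. Introduction

We study the linear model
$$y=X\beta^*+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I_n),$$
where $X\in\mathbb R^{n\times p}$ is deterministic, its columns satisfy $\|X_j\|^2=n$, and $\beta^*$ has at most $s$ non-zero elements. The goal is to estimate $\sigma^2$, and the benchmark is the oracle estimator $\|\varepsilon\|^2/n$.

Several estimators of $\sigma^2$ have the form
$$\widehat\sigma_P^2=\inf_{\beta\in\mathbb R^p}\Big\{\frac1n\|y-X\beta\|^2+P(\beta)\Big\}.\tag{1}$$
The residual term tends to be too small, and the penalty $P$ is meant to make up the difference. We ask how well any penalty can do this.

### 1.1. Literature review

Yu and Bien [16] introduced (1) with the $\ell_1$ penalty and its square, which give the natural and organic lasso. Adaptive weights were added in [14]. Wang, Kong, Zhuang and Wang [15] defined the NAEN by
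$$P(\beta)=2\lambda_{n,1}\|w\circ\beta\|_1+2\lambda_{n,2}\|\beta\|^2,\tag{2}$$
where $w$ is computed from an initial estimator, and the ridge term is intended to remove the remaining downward bias. For non-zero coefficients of order at least $\sqrt{s\log p\,\log\log n/n}$, they bound the distance from the oracle estimator by $O(s\sqrt{\log p/n})$. Under further conditions, they obtain $O(\sqrt{s\log p/n})$.

Methods of other types include refitted cross-validation [6] and the scaled lasso [10]. Lower bounds over all estimators are given in [13] for random designs and in [5] for $X=\sqrt nI_n$. In the latter model, the minimax rate is $\max\{n^{-1/2},\,s/[n(1+\log_+(s^2/n))]\}$. Reference [5] also shows that the second term becomes $s\log(en/s)/n$ if the error law is only known to be sub-Gaussian.

Lower bounds for classes of penalties are known for convex penalties [1, 3] and for separable ones [17]. They concern the minimizer, not the optimal value. For orthogonal designs, $\sigma\sqrt{2\log(p/s)/n}$ is the critical signal size both for recovering almost all of the support [2] and for estimating $\beta^*$ as well as if the support were known [8].

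### 1.2. Challenge and motivation

One might expect the same signal size to be critical for (1). The following example suggests a different answer.

**Example 1.1.** Let $X=\sqrt nI_n$, $\sigma=1$ and $\tau=\sqrt{2\log(n/s)}$. The penalty $\tau^2\|\beta\|_0/n$ gives $n\widehat\sigma_P^2=\sum_j\min\{y_j^2,\tau^2\}$, so each large coefficient contributes $\tau^2$. Suppose instead that $P$ forbids $0<\sqrt n|\beta_j|<2\tau$ and is zero otherwise. Then
$$n\widehat\sigma_P^2=\sum_j\min\{y_j^2,(2\tau-|y_j|)_+^2\}.$$
The same variables are selected, but large coefficients now contribute nothing. However, the summand returns to zero only at $2\tau$.

We prove that no penalty can remove this factor of two, even if it couples all coordinates and exploits the design. Fix $0<\sigma_0<\sigma_1$ and let $\sigma\in[\sigma_0,\sigma_1]$. Put $L=\log(p/s)$, $a_n=\sigma_1\sqrt{2L/n}$ and
$$\mathcal B_\kappa=\{\beta:\ \|\beta\|_0\le s,\ |\beta_j|\ge\kappa a_n\text{ whenever }\beta_j\ne0\}.$$
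Suppose that $s,L\to\infty$ and that the restricted isometry constant is $o(1/L)$ (Assumption 3.4). Theorems 3.7 and 3.9 show that the best worst-case error over all fixed penalties is asymptotic to
$$r_n(\kappa)=\begin{cases}\min\{1,(2-\kappa)^2\}\,\sigma_1^2\,sL/n,&0\le\kappa<2,\\[2pt](\sigma_1^2-\sigma_0^2)\,s/(2n),&\kappa>2.\end{cases}\tag{3}$$
To our knowledge, no lower bound for (1) over all penalties has been published. Theorem 4.2 shows that data-driven weights escape the bound. Table 1 summarizes the results.

TABLE 1. Worst-case distance from the oracle estimator under Assumption 3.4.

| | $0\le\kappa\le1$ | $1<\kappa<2$ | $\kappa>2$ |
|---|---|---|---|
| Best fixed penalty | $\sigma_1^2sL/n$ | $(2-\kappa)^2\sigma_1^2sL/n$ | $(\sigma_1^2-\sigma_0^2)s/(2n)$ |
| NAEN of Section 4, $\lambda_{n,2}=0$ | not studied | $\sigma_1^2s/n$ | $\sigma_1^2s/n$ |
| The same, corrected for degrees of freedom | not studied | $o(s/n)$ | $o(s/n)$ |

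Since other estimators do better, the lower bound cannot come from two hypotheses that are statistically indistinguishable. We use a weaker relation: a convex set that contains the noise must almost contain the noise plus a weak sparse signal. This is close in spirit to the subgaussian comparison theorem of Talagrand [11] and its convex-order form [12]. Those theorems lose a universal constant, and (3) requires a comparison that loses none.

Section 2 defines the class of estimators. Section 3 proves (3), and Section 4 analyzes adaptive weights.

### 1.3. Notations

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|v\|_0$ for the number of non-zero elements, and $\circ$ for the elementwise product. The standard Gaussian measure on $\mathbb R^n$ is $\gamma$, and $z\sim\gamma$. Limits are taken as $n\to\infty$. The symbols $o_P$ and $O_P$, and the phrase "with probability tending to one", are uniform over the parameters under consideration.

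## 2. Optimal-value estimators

A *fixed penalty* is any function $P:\mathbb R^p\to(-\infty,+\infty]$, not identically $+\infty$, that does not depend on $y$. It may depend on $X,s,\kappa,\sigma_0$ and $\sigma_1$. We call the resulting statistic (1) an *optimal-value estimator*.

With deterministic tuning, this class contains the natural and organic lasso, the optimal values of the elastic-net and of best subset selection, and the global optimal values of SCAD and MCP. It does not contain estimators with cross-validated parameters or data-driven weights.

We measure error as in Corollary 3.10(i) of [15]. A sequence of estimators has *accuracy $b_n$ on $\mathcal B$* if
$$\sup_{\beta^*\in\mathcal B,\ \sigma\in[\sigma_0,\sigma_1]}\Pr\big\{\,|\widehat\sigma^2-\|\varepsilon\|^2/n|>b_n\big\}\to0.$$
Since $\|\varepsilon\|^2/n=\sigma^2+O_P(n^{-1/2})$, formula (3) also describes the error $|\widehat\sigma^2-\sigma^2|$ whenever $\sqrt n\,r_n(\kappa)\to\infty$.

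In the lemmas and proofs, we rescale so that $\sigma_1=1$, and we write
$$A=X/\sqrt n,\qquad\theta=\sqrt n\beta^*,\qquad\tau=\sqrt{2L},\qquad B=s\tau^2,\qquad\Theta_\kappa=\sqrt n\,\mathcal B_\kappa.$$
For $\theta\in\mathbb R^p$ and $x\in\mathbb R^n$, define
$$h_\theta(x)=\|x\|^2-n\widehat\sigma_P^2(A\theta+x),$$
where the argument of $\widehat\sigma_P^2$ is the response. The distance from the oracle estimator is then $|h_\theta(\varepsilon)|/n$.

## 3. Theoretical properties

The lower bounds use only the following property of (1).

**Proposition 3.1.** *Each $h_\theta:\mathbb R^n\to(-\infty,+\infty]$ is convex and lower semicontinuous. For all $v\in\mathbb R^p$,*
$$h_\theta(x+Av)=h_{\theta+v}(x)+2\langle x,Av\rangle+\|Av\|^2.\tag{4}$$

*Proof.* Expanding the square in (1) gives
$$h_\theta(x)=\sup_{u\in\mathbb R^p}\big\{2\langle x,Au\rangle-\|Au\|^2-nP\big((\theta+u)/\sqrt n\big)\big\},\tag{5}$$
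which is a supremum of affine functions of $x$. Identity (4) follows from the definition of $h_\theta$. □

Our first bound is non-asymptotic. It holds even if the penalty is chosen with knowledge of the support.

**Proposition 3.2.** *Let $|S|=s$ and $\lambda_{\min}(X_S^TX_S/n)\ge c_{\min}>0$. Let $\beta^0$ be supported on $S$, and put*
$$\mathcal Q=\big\{\beta:\ \beta_{S^c}=0,\ \|\beta-\beta^0\|_\infty\le\sigma_1\sqrt{2\log(20s)/(c_{\min}n)}\big\}.$$
*Suppose that $\Pr\{|\widehat\sigma_P^2-\|\varepsilon\|^2/n|>b_n\}\le1/10$ for all $\beta^*\in\mathcal Q$ and $\sigma\in\{\sigma_0,\sigma_1\}$. Then*
$$b_n\ge\frac{(\sigma_1^2-\sigma_0^2)s}{2n}-\frac{\sigma_1^2\sqrt s}{n}.\tag{6}$$

*Proof.* Let $\theta^0=\sqrt n\beta^0$ and $c=\sqrt{1-\sigma_0^2}$. Let $z'$ be an independent copy of $z$, and let $\Pi$ be the orthogonal projection onto the range of $A_S$. Define $v$, supported on $S$, by $Av=c\Pi z'$.

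Each $v_j$ is centered Gaussian with variance at most $1/c_{\min}$. Hence $(\theta^0+v)/\sqrt n\in\mathcal Q$ with probability at least $9/10$. It follows that $h_{\theta^0+v}(\sigma_0z)\ge-nb_n$ outside an event of probability at most $2/10$.

Both vectors $\sigma_0z+c\Pi z'\pm c(I-\Pi)z'$ are standard Gaussian, and their midpoint is $\sigma_0z+Av$. By convexity, $h_{\theta^0}(\sigma_0z+Av)\le nb_n$ outside an event of probability at most $2/10$.

The variable $Z=2\sigma_0\langle z,Av\rangle+\|Av\|^2$ has mean $c^2s$ and variance $2s(1-\sigma_0^4)\le2s$. By Chebyshev's inequality, $Z\ge c^2s-2\sqrt s$ with probability at least $1/2$.

All three inequalities therefore hold at some outcome. There, (4) gives $nb_n\ge-nb_n+c^2s-2\sqrt s$. □

**Corollary 3.3.** *Consider the NAEN with any deterministic $\lambda_{n,1}$ and $\lambda_{n,2}$. Suppose that its weights equal a deterministic vector $w^*$ with probability tending to one, uniformly over $\beta^*\in\mathcal Q$ and $\sigma\in[\sigma_0,\sigma_1]$. If it has accuracy $b_n$ on $\mathcal Q$, then (6) holds for large $n$.*

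*Proof.* On the event $w=w^*$, the NAEN equals an optimal-value estimator. That estimator also has accuracy $b_n$, so Proposition 3.2 applies. □

The proof of Corollary 3.10 in [15] proceeds by showing that $w=w^*$ with probability tending to one. In that regime, no deterministic ridge parameter can improve the bounds of [15] beyond the order $s/n$ as $s\to\infty$.

For weaker signals, we use the following condition.

**Assumption 3.4.** *We have $s\to\infty$, $p/s\to\infty$ and $\delta L\to0$, where $\delta=\max_{|J|\le2s}\|A_J^TA_J-I\|$.*

Orthogonal designs have $\delta=0$. For independent standard Gaussian entries with normalized columns, $\delta=O_P(\sqrt{sL/n})$ [7, Chapter 9]. Our results then apply conditionally on $X$ when $sL^3=o(n)$.

Take $1\le k\le s$ disjoint blocks of indices, each of size $m=\lfloor p/s\rfloor$. Let $\omega\in\mathbb R^p$ have one non-zero element in each block and none elsewhere. Its position in the block and its value $\pm1$ are uniform, independently across blocks and of $z$. Block priors of this kind are standard in sparse estimation; see, for example, [9].

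**Lemma 3.5.** *Suppose that Assumption 3.4 holds and fix $t\in(0,1)$. The Kullback–Leibler divergence of the law of $Y=z+t\tau A\omega$ from $\gamma$ is at most $d_ns$, where $d_n\to0$ does not depend on $k$ or on the blocks.*

*Proof.* Let $\zeta=t\tau\omega$ and let $\zeta'$ be an independent copy. The divergence equals
$$\mathrm E_{z,\zeta}\log\mathrm E_{\zeta'}\exp\big\{\langle z,A\zeta'\rangle+\langle A\zeta,A\zeta'\rangle-\|A\zeta'\|^2/2\big\}.$$
Any two possible values of $\zeta$ satisfy $|\langle A\zeta,A\zeta'\rangle-\langle\zeta,\zeta'\rangle|\le\delta B$. Removing $A$ from the last two terms therefore changes the expression by at most $3\delta B/2$.

Next, replace the Gaussian process $\langle z,A\zeta'\rangle$ by $\langle\xi,\zeta'\rangle$, where $\xi\sim N(0,I_p)$. Their covariances differ by at most $\delta B$ in each entry. For a function $x\mapsto\log\sum_ic_ie^{x_i}$ with $c_i>0$, the absolute values of the Hessian entries sum to at most 2. Gaussian interpolation, as in [4], thus bounds the change by $\delta B$.

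The resulting expression is the divergence for the identity design, which is $k$ times the divergence for one block. Put $u=t\tau$. The likelihood ratio for one block is $m^{-1}\sum_je^{-u^2/2}\cosh(uy_j)$. By symmetry, we may take the signal to be $+u$ in the first coordinate. Jensen's inequality in the other coordinates bounds the one-block divergence by
$$\mathrm E\log\big(1+m^{-1}e^{u^2/2+u|\xi_1|}\big).$$
Let $q=(1-t^2)/2$. We have $\log(1+x)\le x^q/q$, $m\ge e^L/2$, $u^2/2=t^2L$ and $\mathrm Ee^{qu|\xi_1|}\le2e^{q^2L}$. The last display is therefore at most $(4/q)e^{-q^2L}$. We may take $d_n=5\delta L+(4/q)e^{-q^2L}$. □

The divergence may still tend to infinity, so $Y$ may be easy to distinguish from $z$. The next lemma shows that a convex set cannot separate them by a margin.

Let $\mathcal V$ consist of the vectors $v$ with $\|v\|^2\le B$ that have at most one non-zero element in each block and none elsewhere. Let $\mathcal H$ be the convex hull of $A\mathcal V$.

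**Lemma 3.6.** *Suppose that Assumption 3.4 holds, and fix $t\in(0,1)$ and $\eta>0$. Uniformly over the blocks and over closed convex sets $\mathcal C\subset\mathbb R^n$ with $\gamma(\mathcal C)\ge9/10$,*
$$\Pr\{z+t\tau A\omega\in(1+\eta)(\mathcal C+\eta\mathcal H)\}\ge\gamma(\mathcal C)-o(1).$$

*Proof.* A closed convex set of Gaussian measure greater than $1/2$ contains the origin, by separation. Hence $\mathcal E=\mathcal C+\eta\mathcal H$ is closed and convex, and it contains both $\mathcal C$ and $\eta\mathcal H$. Define
$$\mathcal T=\{T:\langle T,x\rangle\le1\text{ for all }x\in\mathcal E\},\qquad N(x)=\sup_{T\in\mathcal T}\langle T,x\rangle.$$
By the bipolar theorem, $\mathcal E=\{N\le1\}$. With $Y=z+t\tau A\omega$, it suffices to prove that $N(Y)\le N(z)+\eta$ with probability tending to one.

Each $T\in\mathcal T$ satisfies $\Pr\{\langle T,z\rangle\le1\}\ge9/10$, so $\|T\|\le1$. Thus $N$ is 1-Lipschitz, and $N(z)$ has variance at most 1 and a median at most 1. Consequently, $\mathrm EN(z)\le2$.

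*Step 1: a cover of $\mathcal T$.* The majorizing measure theorem [11, Theorem 2.10.1] provides partitions $\mathcal P_i$ of $\mathcal T$, $i\ge0$, with $|\mathcal P_i|\le2^{2^i}$ and
$$\sum_{i\ge0}2^{i/2}\operatorname{diam}\mathcal P_i(T)\le C_0\,\mathrm EN(z)\le2C_0\quad\text{for every }T\in\mathcal T.\tag{7}$$
Here $\mathcal P_i(T)$ is the cell containing $T$, and $C_0$ is universal.

Put $D=d_ns+1$ and $\Lambda=s/D$, so that $\Lambda\to\infty$. Let $\mathcal I$ be the set of integers $i$ with $D\Lambda^{1/3}\le2^i\le D\Lambda^{2/3}$. Then $|\mathcal I|\to\infty$, and $\epsilon_n=2C_0/|\mathcal I|\to0$.

Call a cell $U\in\mathcal P_i$ *good* if $i\in\mathcal I$ and $2^{i/2}\operatorname{diam}U\le\epsilon_n$. By (7), the good cells cover $\mathcal T$. Their number is at most $2\cdot2^{D\Lambda^{2/3}}=e^{o(s)}$. In each good cell, choose a point $T_U$ and set
$$f_U(x)=\sup_{T\in U}\langle T-T_U,x\rangle.$$

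*Step 2: variation within the cells.* Let $\mathcal F$ be the set of $x$ such that $|f_U(x)-\mathrm Ef_U(z)|>2\epsilon_n$ for some good $U$. For a good cell in $\mathcal P_i$, the function $f_U$ is $\epsilon_n2^{-i/2}$-Lipschitz. Gaussian concentration gives
$$\gamma(\mathcal F)\le\sum_{i\in\mathcal I}2\cdot2^{2^i}e^{-2\cdot2^i}\le4e^{-D\Lambda^{1/3}}.$$
By the data processing inequality and Lemma 3.5,
$$\Pr\{Y\in\mathcal F\}\le\frac{d_ns+\log2}{\log(1/\gamma(\mathcal F))}\le\frac D{D\Lambda^{1/3}-\log4}\to0.$$
Therefore, with probability tending to one, $f_U(Y)\le f_U(z)+4\epsilon_n$ for all good $U$.

*Step 3: the chosen points.* Condition on the support $J$ of $\omega$. Since $\eta A\mathcal V\subset\mathcal E$, every $T\in\mathcal T$ satisfies $\|A_J^TT\|^2\le1/(\eta^2B)$. Hoeffding's inequality for the random signs gives
$$\Pr\{t\tau\langle T,A\omega\rangle>\eta/2\}\le e^{-\eta^4s/8}.$$
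By a union bound, with probability tending to one, $t\tau\langle T_U,A\omega\rangle\le\eta/2$ for all good $U$.

On the events of Steps 2 and 3, every $T$ in a good cell $U$ satisfies
$$\langle T,Y\rangle\le\langle T_U,z\rangle+\eta/2+f_U(z)+4\epsilon_n\le N(z)+\eta/2+4\epsilon_n.$$
Taking the supremum over $T$ completes the proof. □

We can now prove the main lower bound.

**Theorem 3.7.** *Suppose that Assumption 3.4 holds, and fix $\kappa\ge0$ with $\kappa\ne2$. If a sequence of optimal-value estimators has accuracy $b_n$ on $\mathcal B_\kappa$, then*
$$\liminf_{n\to\infty}b_n/r_n(\kappa)\ge1.$$

*Proof.* For $\kappa>2$, apply Proposition 3.2 with $c_{\min}=1/2$ and with $\beta^0$ so large on $S$ that $\mathcal Q\subset\mathcal B_\kappa$.

Now let $\kappa<2$ and put $b=nb_n$. Since $nr_n(\kappa)\le B/2$, we may pass to a subsequence and assume that $b\le B$. Fix a rational number $\alpha=Q/R$, with positive integers $Q$ and $R$, such that $(\kappa-1)_+<\alpha<1$. Take $\eta>0$ so small that
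$$t:=(1+\eta)^{-2}\ge\sigma_0,\qquad\bar\kappa:=2\alpha+(1-\alpha)t^2\ge\kappa.$$

*Step 1: absorbing a weak signal into the noise.* Take $k$ blocks and the associated vector $\omega$. Let $\theta\in\Theta_\kappa$ vanish on these blocks and satisfy $\|\theta\|_0\le s-k$. We claim that, with probability tending to one,
$$h_\theta(tz+t^2\tau A\omega)\le b+7\eta B.\tag{8}$$

The closed convex sets $\{h_{\theta'}\le b\}$, $\theta'\in\Theta_\kappa$, have Gaussian measure tending to one uniformly. For large $n$ they all contain the origin, so $h_{\theta'}(0)\le b$ on $\Theta_\kappa$.

Each $v\in\mathcal V$ is a convex combination of vectors $v'$ that have the same support and satisfy $|v_j'|=\max\{|v_j|,\kappa\tau\}$ on it. For these vectors, $\theta+v'\in\Theta_\kappa$ and $\|v'\|^2\le5B$. By (4), for large $n$,
$$h_\theta(Av')=h_{\theta+v'}(0)+\|Av'\|^2\le B+5(1+\delta)B\le7B.$$
Thus $h_\theta\le7B$ on $\mathcal H$.

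Apply Lemma 3.6 with $\mathcal C=\{h_\theta\le b\}$. With probability tending to one,
$$tz+t^2\tau A\omega\in\frac1{1+\eta}\mathcal C+\frac\eta{1+\eta}\mathcal H.$$
Convexity now gives (8).

*Step 2: splitting an admissible signal.* Let $\omega$ be built on $s'=R\lfloor s/R\rfloor$ blocks. Divide the blocks into $R$ equal groups, indexed modulo $R$. For $r=1,\dots,R$, let $\omega^r$ be the restriction of $\omega$ to the groups $r,\dots,r+Q-1$, and let $\bar\omega^r=\omega-\omega^r$. Define
$$v^r=2\tau\omega^r+t^2\tau\bar\omega^r,\qquad\bar\theta=\frac1R\sum_{r=1}^Rv^r=\bar\kappa\tau\omega\in\Theta_\kappa.$$
Direct calculation gives
$$\|\bar\omega^r\|^2=(1-\alpha)s',\qquad\|v^r-\bar\theta\|^2=\alpha(1-\alpha)(2-t^2)^2s'\tau^2.\tag{9}$$

Condition on $\omega^r$, and apply (8) with $\theta=2\tau\omega^r$ and the random vector $\bar\omega^r$. Since $\tau\langle z,A\bar\omega^r\rangle=O_P(\sqrt B)$, equations (4) and (9) yield
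$$h_{v^r}(tz)\le b+7\eta B-(1-\alpha)t^4B+o_P(B).\tag{10}$$
As $R$ is fixed, this holds for all $r$ simultaneously, with probability tending to one.

The vectors $v^r-\bar\theta$ sum to zero. By convexity and (4),
$$h_{\bar\theta}(tz)\le\frac1R\sum_rh_{\bar\theta}\big(tz+A(v^r-\bar\theta)\big)=\frac1R\sum_r\big\{h_{v^r}(tz)+\|A(v^r-\bar\theta)\|^2\big\}.$$
The left side is at least $-b$ with probability tending to one, because $\bar\theta\in\Theta_\kappa$ is independent of $z$ and $t\in[\sigma_0,1]$. Combining this with (9) and (10), we obtain
$$\liminf\frac{2b}B\ge(1-\alpha)\big\{t^4-\alpha(2-t^2)^2\big\}-7\eta.$$
Let $\eta\downarrow0$ and then $\alpha\downarrow(\kappa-1)_+$. The right side tends to $\min\{1,(2-\kappa)^2\}$. Since $B=2sL$, the theorem follows. □

It is enough in Theorem 3.7 that Assumption 3.4 hold for a submatrix with $p'$ columns, where $\log(p'/s)\sim L$. Indeed, we can restrict $\beta^*$ to those columns, apply the proof with a slightly larger $\kappa$, and use the continuity of (3) away from $2$. This covers normalized Gaussian designs with correlations $0.3^{|i-j|}$, as in the simulations of [15], when $s,L\to\infty$ and $sL^3=o(n)$: keep every $\lceil L\rceil$-th column.

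For the upper bounds, let $S$ be the support of $\theta$ and put $g=A^T\varepsilon$. For fixed $\eta>0$, define
$$G_0=\{j:|g_j|>(1+\eta)\tau\}\cup\{j\in S:|g_j|>\eta\tau\}.$$

**Lemma 3.8.** *Under Assumption 3.4, uniformly over $|S|\le s$ and $\sigma\le1$,*
$$\sum_{j\in G_0}(g_j^2+\tau^2)=o_P(s),\qquad\|g_S\|^2=\sigma^2|S|+O_P(\sqrt s).$$

*Proof.* Each $g_j$ is $N(0,\sigma^2)$, so $\mathrm E[g_j^2\mathbf 1\{|g_j|>x\}]\le2xe^{-x^2/2}$ for $x\ge1$. Since $p=se^L$,
$$\mathrm E\sum_{j\in G_0}g_j^2\le2s\tau\big\{(1+\eta)e^{L-(1+\eta)^2L}+\eta e^{-\eta^2L}\big\}=o(s).$$
Also $\tau^2\le g_j^2/\eta^2$ on $G_0$, which proves the first claim. The second follows because $\|g_S\|^2$ has mean $\sigma^2|S|$ and variance at most $2(1+\delta)^2s$. □

Let $\bar\sigma^2=(\sigma_0^2+\sigma_1^2)/2$. Following Example 1.1, consider
$$P(\beta)=\begin{cases}c_n+\bar\sigma^2\|\beta\|_0/n,&\beta\in\mathcal B_{2+4\eta},\\+\infty,&\text{otherwise.}\end{cases}\tag{11}$$

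**Theorem 3.9.** *Suppose that Assumption 3.4 holds. Fix $\kappa\ge0$ with $\kappa\ne2$, and $\epsilon>0$. There are $\eta>0$ and constants $c_n$ such that the penalty (11) gives accuracy $(1+\epsilon)r_n(\kappa)$ on $\mathcal B_\kappa$.*

*Proof.* First take $c_n=0$. Every feasible $u$ in (5) is $2s$-sparse, so $h_\theta(\varepsilon)\le\sum_jM_j$, where
$$M_j=\sup_x\big\{2g_jx-(1-\delta)x^2-\bar\sigma^2\mathbf 1\{\theta_j+x\ne0\}\big\}.$$
The supremum is over $x$ with $\theta_j+x=0$ or $|\theta_j+x|\ge(2+4\eta)\tau$. We always have $M_j\le g_j^2/(1-\delta)$. For $j\notin S\cup G_0$ and large $n$, we have $M_j=0$, since $2|g_j|\le(1-\delta)(2+4\eta)\tau$. By Lemma 3.8, $h_\theta(\varepsilon)\le O_P(s)=o_P(B)$.

(i) Let $\kappa<2$ and put $\ell=\min\{1,2-\kappa\}+4\eta$. Round each $\theta_j$ to a nearest permitted value. This gives a deterministic feasible $u$, supported on $S$, with $\|u\|^2\le\ell^2B$. Since $\langle g,u\rangle=O_P(\sqrt B)$,
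$$-\ell^2B-o_P(B)\le h_\theta(\varepsilon)\le o_P(B).$$
Taking $c_n=-\ell^2B/(2n)$ adds $\ell^2B/2$ to $h_\theta$. Then $|h_\theta(\varepsilon)|\le\ell^2sL+o_P(sL)$, and a small $\eta$ gives the result.

(ii) Let $\kappa>2$. Keep $c_n=0$ and take $\eta\le\min\{1/2,(\kappa-2)/5\}$. For $j\in S\setminus G_0$, the choice $x=-\theta_j$ gives at most
$$|\theta_j|\{2\eta\tau-(1-\delta)|\theta_j|\}\le-1$$
for large $n$. Hence $M_j\le g_j^2/(1-\delta)-\bar\sigma^2$ for these $j$.

In the other direction, the vector $u$ that equals $g$ on $S\setminus G_0$ and vanishes elsewhere is feasible. It gives $h_\theta(\varepsilon)\ge(1-\delta)\|u\|^2-\bar\sigma^2|S|$. By Lemma 3.8, the two bounds yield
$$h_\theta(\varepsilon)=(\sigma^2-\bar\sigma^2)|S|+o_P(s).$$
Finally, $|\sigma^2-\bar\sigma^2|\le(1-\sigma_0^2)/2$. □

## 4. The effect of adaptive weights

This section shows that the two-step procedure of [15], suitably tuned, reaches the order $s/n$ as soon as $\kappa>1$.

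### 4.1. Selection of tuning parameters

Fix $\kappa>1$ and $0<\eta\le(\kappa-1)/5$, and set $\lambda_{n,1}=(1+2\eta)a_n$.

- Step 1. Let $\widetilde\beta$ minimize $n^{-1}\|y-X\beta\|^2+2\lambda_{n,1}\|\beta\|_1$.
- Step 2. Choose $w_j\in[0,1]$ so that $w_j=1$ if $|\widetilde\beta_j|\le\eta a_n/4$, and $w_j=0$ if $|\widetilde\beta_j|\ge\eta a_n$.

The SCAD weights of [15], with parameter $\eta a_n/4$ and shape constant $3.7$, satisfy Step 2. Let $\widehat\sigma^2_{\rm NAEN}$ be the value of (1) with the penalty (2).

### 4.2. Error of the NAEN

We compare the weighted lasso with its separable version. Reference [9] uses a comparison of this type for SLOPE. Put $\mu=(1+2\eta)\tau$. For $f\in\mathbb R^p$, $w\in[0,1]^p$ and $M\in\{A,I_p\}$, define
$$F_M(u)=\|Mu\|^2-2\langle f,u\rangle+2\mu\|w\circ(\theta+u)\|_1.$$

**Lemma 4.1.** *Let $|S|\le s$ and $K\supset S$, with $|K|\le2s$ and $\|f_K\|^2\le B$. Suppose that $w_j=1$ and $|f_j|\le(1+\eta)\tau$ for $j\notin K$. If $\delta$ is small enough in terms of $\eta$, then $F_A$ and $F_I$ have minimizers, and any minimizers $u_A,u_I$ satisfy*
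$$\|u_A\|^2\le CB,\qquad|\min F_A-\min F_I|+\|u_A-u_I\|^2\le C\delta B,$$
*where $C$ depends only on $\eta$.*

*Proof.* The constant $C$ may change from line to line. If $F_M(u)\le F_M(0)$ for either choice of $M$, then
$$\|Mu\|^2+2\eta\tau\|u_{K^c}\|_1\le2(\sqrt B+\mu\sqrt s)\|u\|\le C\sqrt B\|u\|.\tag{12}$$
It follows that $\|u\|_1\le C\sqrt s\|u\|$.

Split $u$ into pieces $u^1,u^2,\dots$ of $s$ coordinates each, in decreasing order of magnitude. Then $\sum_i\|u^i\|\le\|u\|+\|u\|_1/\sqrt s$, so
$$\big|\|Au\|^2-\|u\|^2\big|\le\delta\Big(\sum_i\|u^i\|\Big)^2\le C\delta\|u\|^2.$$
Together with (12), this gives $\|u\|^2\le CB$ and $|F_A(u)-F_I(u)|\le C\delta B$.

In particular, minimizers exist and obey these bounds. Hence the two minima differ by at most $C\delta B$. By strong convexity, $\|u_A-u_I\|^2\le F_I(u_A)-F_I(u_I)\le2C\delta B$. □

**Theorem 4.2.** *Suppose that Assumption 3.4 holds, and use the tuning of Section 4.1. Let $\lambda_{n,2}\ge0$, $\lambda_{n,2}L\to0$ and $e_n\to0$. Uniformly over $\sigma\in[\sigma_0,\sigma_1]$ and $\beta^*\in\mathcal B_\kappa$ with $\lambda_{n,2}\|\beta^*\|\le e_n\sqrt{s/n}$,*
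$$\widehat\sigma^2_{\rm NAEN}-\frac{\|\varepsilon\|^2}n=2\lambda_{n,2}\|\beta^*\|^2-\frac{\sigma^2\|\beta^*\|_0}n+o_P\Big(\frac sn\Big).\tag{13}$$

*Proof.* Let $\widetilde\theta=\sqrt n\widetilde\beta$, and let $\check\theta$ be the soft thresholding of $\theta+g$ at level $\mu$. By Lemma 3.8, with probability tending to one, Lemma 4.1 applies with all weights equal to 1, $f=g$ and $K=S\cup G_0$. It gives
$$\|\widetilde\theta-\check\theta\|^2\le C\delta B=o(s).$$
Put $G=G_0\cup\{j:|\widetilde\theta_j-\check\theta_j|>\eta\tau/4\}$. Since $|g_j|\le(1+\eta)\tau$ outside $G_0$,
$$\sum_{j\in G}\big\{\tau^2+g_j^2+(\widetilde\theta_j-\check\theta_j)^2\big\}=o_P(s).\tag{14}$$
If $j\notin S\cup G$, then $\check\theta_j=0$, so $w_j=1$. If $j\in S\setminus G$, then $|\check\theta_j|\ge(\kappa-1-3\eta)\tau\ge2\eta\tau$, so $w_j=0$.

Now use these weights and $f=g-2\lambda_{n,2}\theta$. We have $f=g$ outside $S$, and $\|f-g\|^2\le4e_n^2s$. Expanding the objective gives
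$$n\widehat\sigma^2_{\rm NAEN}-\|\varepsilon\|^2=2\lambda_{n,2}\|\theta\|^2+\min_u\{F_A(u)+2\lambda_{n,2}\|u\|^2\}.$$
With probability tending to one, Lemma 4.1 applies with $K=S\cup G$. Since $\lambda_{n,2}B=o(s)$ and $\delta B=o(s)$, the last minimum equals $\min F_I+o_P(s)$.

Write $\min F_I=\sum_jm_j$, where
$$m_j=\min_x\{x^2-2f_jx+2\mu w_j|\theta_j+x|\}.$$
Then $m_j=0$ outside $S\cup G$, and $m_j=-f_j^2$ on $S\setminus G$. On $G$, we have $-f_j^2\le m_j\le2\mu w_j|\theta_j|$. If $w_j>0$, then $|\widetilde\theta_j|<\eta\tau$, and therefore
$$|\theta_j|\le\eta\tau+|\widetilde\theta_j-\check\theta_j|+\mu+|g_j|.$$
By (14), $\sum_{j\in G}|m_j|=o_P(s)$. Thus $\min F_I=-\|g_S\|^2+o_P(s)$, and Lemma 3.8 gives (13). □

The remaining bias can be removed by the usual correction for degrees of freedom, as used for residual-based estimators in [6].

**Corollary 4.3.** *In Theorem 4.2, take $\lambda_{n,2}=0$ and let $\widehat s=|\{j:w_j=0\}|$. Then $\widehat\sigma^2_{\rm NAEN}$ has accuracy $(1+\epsilon)\sigma_1^2s/n$ on $\mathcal B_\kappa$ for every $\epsilon>0$. Moreover, uniformly on $\mathcal B_\kappa$,*
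$$\frac n{n-\widehat s}\,\widehat\sigma^2_{\rm NAEN}-\frac{\|\varepsilon\|^2}n=o_P\Big(\frac sn\Big).$$

*Proof.* The first claim follows from (13). For the second, $|\widehat s-|S||\le|G|=o_P(s)$, and $2s\le n$ because $\delta<1$. The difference equals
$$\frac{\widehat s\,\|\varepsilon\|^2/n-\sigma^2|S|+o_P(s)}{n-\widehat s},$$
which is $o_P(s/n)$ since $\|\varepsilon\|^2/n=\sigma^2+o_P(1)$. □

Assumption 3.4 is stronger than the design conditions of [15]. Under it, the error bound for the NAEN improves from $\sqrt{s\log p/n}$ to $s/n$. The required signal size falls from the order $\sqrt{s\log p\,\log\log n/n}$ to $\kappa a_n$, for any $\kappa>1$.

Expansion (13) also describes the role of the ridge term. It adds a quantity proportional to $\|\beta^*\|^2$ to a bias proportional to $\sigma^2\|\beta^*\|_0$. The two cancel only at one signal-to-noise ratio.

## 5. Conclusion

For Gaussian errors and nearly isometric designs, we found the exact first-order accuracy of the best optimal-value estimator over all fixed penalties. The best penalty forbids coefficients below about twice the recovery threshold. If signals below that level are allowed, every fixed penalty has worst-case error of order at least $s\log(p/s)/n$. One data-driven reweighting step removes the logarithm as soon as the signal exceeds the recovery threshold by a fixed factor.

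We did not determine the order of the error at $\kappa=2$, or the best accuracy of adaptive weights for $\kappa\le1$. Our upper bounds use knowledge of $s$, $\kappa$ and the range of $\sigma$, and we make no claim that (11) can be minimized efficiently. It also remains open whether $\delta L\to0$ can be weakened to $\delta\to0$ in Theorem 3.7.
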